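# Consistent Update Synthesis via Agent Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dynamic Epistemic Logic, update synthesis asks for an action model that brings about a given goal formula. Schlögl, Kuznets, and Cignarale treated goals of deterministic belief increase (DBI), in which belief operators are nested and conjoined but never negated or disjoined. For a DBI goal in normal form, they built an action model recursively. They proved that it achieves the goal, leaves independent formulas unchanged, preserves consistency under an exact condition, is idempotent, and is privatized. We give a simpler proof of these results in two steps. (I) We write the action model in closed form, as a deterministic automaton whose states are a sink and the agent sequences of the goal. (II) We read all five properties off its transition function. No bisimulations are needed. The normal form serves only to match the recursive construction, so the closed form works for all DBI goals over arbitrary Kripke models.

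## 1 Introduction

*Dynamic epistemic logic* (DEL) describes communication as a transformation of Kripke models, typically given by an *action model* [1]. *Update synthesis* starts from a goal formula $\varphi$ and looks for a transformation after which $\varphi$ holds [3, 5]. A goal that only prescribes beliefs can always be met by making all agents inconsistent, so the real task is to meet it without needless damage.

Schlögl, Kuznets, and Cignarale [7] accomplish this for goals of *deterministic belief increase* (DBI) in normal form. Their main result is a pointed action model $\mathcal U_\varphi$ with the following properties on every pointed Kripke model:

- *success*: the update makes $\varphi$ true [7, Thm. 20];
- *minimality*: formulas independent of $\varphi$ keep their truth values [7, Thm. 23];
- *consistency preservation*: a nested belief is consistent after the update exactly when the relevant preconditions were considered possible before it [7, Thm. 25].

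They also prove that $\mathcal U_\varphi$ is *idempotent* [7, Thm. 28] and *privatized*, and that the updated models are *weakly privatized* [7, Thms. 39, 41, 42].

Because $\mathcal U_\varphi$ is defined by recursion, their proof of success compares the update for $\varphi$ with the updates for its subformulas. This comparison requires bisimulations and group-restricted bisimulations, for both Kripke models and action models, together with several transfer results [7, Thms. 10–12, Lemma 15]. Each of the other four properties then receives its own induction.

We avoid the comparison by naming each event after the sequence of agents that leads to it. The goal is equivalent to a conjunction of formulas $B_{i_1}\dots B_{i_k}\xi$ with $\xi$ propositional. The only event reachable along $i_1\dots i_k$ is the sequence $i_1\dots i_k$ itself, and its precondition is $\xi$. This is the whole proof of success. Minimality and consistency preservation become two instances of one translation, and the remaining two properties follow directly from the transition function. No result from the literature is used without proof.

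*Related work.* The closest work is [7], which follows an earlier study of leak-free communication [2]. The action model, the pointed update, and the five properties are all taken from [7]. Its authors also remark that $\mathcal U_\varphi$ nearly has the shape of the modal syntactic tree of $\varphi$, but they use that tree only for privatization. Our contribution is to turn the remark into an exact formula and base the entire proof on it. The diagonal in Theorem 14 and the projection of walks in Theorem 16 already underlie their arguments.

The translation in Lemma 10 is the deterministic case of the reduction axioms of Baltag, Moss, and Solecki [1], which extend those of Plaza [6]. Synthesis for arbitrary modal goals is due to Hales [5] for action models and to van Ditmarsch et al. [3] for arrow updates. French, Hales, and Tay [4] assemble action models recursively from tests and learning operators.

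*Paper organization.* Section 2 presents the idea on an example and fixes notation. Section 3 gives the closed form, matches it with the construction in [7], and proves the first four properties. Section 4 treats privatization, and Section 5 concludes.

## 2 Formal Preliminaries and Motivation

Fix a finite set $\mathcal A$ of agents and a set of atoms. Formulas are given by
$$\theta ::= p \mid \neg\theta \mid (\theta\wedge\theta) \mid B_i\theta ,$$
where $p$ is an atom and $i\in\mathcal A$. We use the usual Boolean abbreviations and put $\widehat B_i := \neg B_i\neg$. The letter $\xi$ always denotes a propositional formula.

**Example 1** (Balder, Loki, and Thor [7]). For agents $b,l,t$, consider the goal
$$\varphi = B_b(B_tp\wedge B_lB_tp\wedge B_lp).$$
It is equivalent to $B_bB_tp\wedge B_bB_lB_tp\wedge B_bB_lp$. Thus it demands $p$ at the end of every walk from the actual world labeled $bt$, $blt$, or $bl$. An update can enforce this by recording the label of the walk so far and testing $p$ at these three labels.

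**Definition 2** (Models). A *frame* is a nonempty set with a binary relation for each agent.

A *Kripke model* $\mathcal M=\langle S,R,V\rangle$ is a frame $\langle S,R\rangle$ of *worlds* with a set $V(p)\subseteq S$ for each atom $p$. Truth is defined as usual. In particular, $\mathcal M,u\vDash B_i\theta$ iff $\mathcal M,w\vDash\theta$ whenever $uR_iw$. No conditions are imposed on the relations.

An *action model* $\mathcal U=\langle E,Q,\mathsf{pre}\rangle$ is a frame $\langle E,Q\rangle$ of *events* with a formula $\mathsf{pre}(\alpha)$, the *precondition*, for each $\alpha\in E$. A *pointed* frame or model has a distinguished element, its *point*.

**Definition 3** (Pointed update [7]). The *pointed update* of $(\mathcal M,v)$ with $(\mathcal U,\alpha)$ is defined iff $\mathcal M,v\vDash\mathsf{pre}(\alpha)$. To form it, take the pairs $(u,\beta)$ with $\mathcal M,u\vDash\mathsf{pre}(\beta)$. Give $(u,\beta)$ the atoms of $u$, and draw an $i$-arrow from $(u,\beta)$ to $(w,\gamma)$ iff $uR_iw$ and $\beta Q_i\gamma$. The update $\mathcal M\odot\mathcal U$ is the part of this model reachable from its point $(v,\alpha)$.

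Since $(u,\beta)$ and $u$ have the same atoms, they satisfy the same propositional formulas.

**Definition 4** (Words and addresses). A *word* is a finite sequence $\sigma=i_1\dots i_k$ of agents, and $\varepsilon$ is the empty word. We write $B_\sigma$ for $B_{i_1}\dots B_{i_k}$. A *$\sigma$-walk* in a frame is a walk whose arrows belong to $i_1,\dots,i_k$, in this order.

Suppose that an occurrence of $B_i$ in $\theta$ lies in the scope of exactly the operators $B_{i_1},\dots,B_{i_k}$, listed outermost first. Its *address* is the word $i_1\dots i_ki$. The set $T(\theta)$ consists of $\varepsilon$ and all addresses in $\theta$. It is closed under prefixes.

## 3 Update Synthesis in Closed Form: Deterministic Belief Increase

**Definition 5** (DBI formulas [7]). *DBI formulas* are given by
$$\varphi ::= B_i\xi \mid B_i(\xi\wedge\varphi) \mid B_i\varphi \mid (\varphi\wedge\varphi).$$
In the first two cases, we call $\xi$ the *propositional part* of the displayed occurrence of $B_i$.

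The set $\mathsf{ta}(\varphi)$ of *target agents* consists of the one-letter words in $T(\varphi)$. A DBI formula is *normal* if its construction forms $B_i(\xi\wedge\psi)$ and $B_i\psi$ only when $i\notin\mathsf{ta}(\psi)$, and forms $\psi\wedge\theta$ only when $\mathsf{ta}(\psi)\cap\mathsf{ta}(\theta)=\varnothing$.

For a DBI formula $\varphi$ and $\sigma\in T(\varphi)$, let $\xi_\sigma$ be the conjunction of the propositional parts at address $\sigma$, or $\top$ if there are none. Belief operators distribute over conjunction, and $B_\sigma\top$ is valid. Hence, in all Kripke models,
$$\varphi\ \leftrightarrow\bigwedge_{\sigma\in T(\varphi)}B_\sigma\,\xi_\sigma. \tag{1}$$

**Definition 6** (Closed-form synthesis). For a DBI formula $\varphi$, the events of $\mathcal U_\varphi$ are the words in $T(\varphi)$ and a *sink* $-1$. The point is $\varepsilon$. The preconditions are $\mathsf{pre}(\sigma):=\xi_\sigma$ and $\mathsf{pre}(-1):=\top$. Each event $\alpha$ has exactly one $i$-successor, namely
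$$\alpha\cdot i:=\begin{cases}
\alpha i&\text{if }\alpha\text{ is a word and }\alpha i\in T(\varphi),\\
\alpha&\text{if }\alpha\text{ is a word ending in }i\text{ and }\alpha i\notin T(\varphi),\\
-1&\text{otherwise.}
\end{cases}\tag{2}$$

We write $\alpha\cdot\sigma$ for the end of the unique $\sigma$-walk from $\alpha$. Since $T(\varphi)$ is closed under prefixes,
$$\varepsilon\cdot\sigma=\sigma\qquad\text{for all }\sigma\in T(\varphi).\tag{3}$$

**Example 7.** The goal of Example 1 yields the following action model, which is the one drawn in [7, Fig. 6].

| $\alpha$ | $\mathsf{pre}(\alpha)$ | $\alpha\cdot b$ | $\alpha\cdot l$ | $\alpha\cdot t$ |
|---|---|---|---|---|
| $\varepsilon$ | $\top$ | $b$ | $-1$ | $-1$ |
| $b$ | $\top$ | $b$ | $bl$ | $bt$ |
| $bt$ | $p$ | $-1$ | $-1$ | $bt$ |
| $bl$ | $p$ | $-1$ | $bl$ | $blt$ |
| $blt$ | $p$ | $-1$ | $-1$ | $blt$ |
| $-1$ | $\top$ | $-1$ | $-1$ | $-1$ |

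To see that the two constructions always agree, we recall the recursion for normal formulas from [7, Def. 16]. Each model has a root, which is its point and has no incoming arrows, and a sink, whose only outgoing arrows are loops for all agents. Both have precondition $\top$.

- **(a)** For $B_i(\xi\wedge\psi)$, take the model for $\psi$. Give its root the precondition $\xi$, and replace the root's $i$-arrows by an $i$-loop. Add a new root with an $i$-arrow to the old root and a $j$-arrow to the sink for each $j\neq i$. For $B_i\psi$, do the same with $\xi=\top$. For $B_i\xi$, start instead from the two-event model in which every agent's arrow from the root leads to the sink.
- **(b)** For $\psi\wedge\theta$, glue the two models along their roots and along their sinks. The root keeps its arrows to events other than the sink. It has a $j$-arrow to the sink iff it has no other $j$-arrow.

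**Lemma 8** (Agreement). *For normal $\varphi$, this recursion produces $(\mathcal U_\varphi,\varepsilon)$, up to renaming of events.*

*Proof.* We check that Definition 6 obeys the recursion.

(a) Here $T(\varphi)=\{\varepsilon\}\cup\{i\alpha\mid\alpha\in T(\psi)\}$. For $B_i\xi$, read $T(\psi)$ as $\{\varepsilon\}$, for which (2) gives the two-event model. Rename each word $\alpha\in T(\psi)$ to $i\alpha$. The old root, now called $i$, has precondition $\xi$, and the other preconditions are unchanged. The case of (2) that applies to an event $\alpha$ and an agent $j$ is also unchanged, unless $\alpha=\varepsilon$ and $j=i$. There, normality gives $i\notin T(\psi)$, so an arrow to the sink becomes a loop. The new root has the required arrows because $\mathsf{ta}(\varphi)=\{i\}$.

(b) Here $T(\varphi)=T(\psi)\cup T(\theta)$, and by normality the two sets share no first letter. So each nonempty word keeps its precondition and its extensions, hence also its arrows. The $j$-arrow from $\varepsilon$ leads to $j$ if either set contains $j$, and to the sink otherwise. ∎

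Normality will not be used again. From now on, $\varphi$ is any DBI formula and $(\mathcal M,v)$ is any pointed Kripke model. Their pointed update
$$\mathcal N:=\mathcal M\odot\mathcal U_\varphi$$
is defined because $\mathsf{pre}(\varepsilon)=\top$. By Definition 3, the $i$-successors of a world $(u,\alpha)$ of $\mathcal N$ form the set
$$\{(w,\alpha\cdot i)\mid uR_iw\ \text{ and }\ \mathcal M,w\vDash\mathsf{pre}(\alpha\cdot i)\}.\tag{4}$$

**Theorem 9** (Success). *For every DBI formula $\varphi$, we have $\mathcal N,(v,\varepsilon)\vDash\varphi$.*

*Proof.* Let $\sigma\in T(\varphi)$. By (3) and (4), every $\sigma$-walk from $(v,\varepsilon)$ ends in a world of the form $(u,\sigma)$. Such a world satisfies the propositional formula $\mathsf{pre}(\sigma)=\xi_\sigma$. Thus every conjunct $B_\sigma\xi_\sigma$ of (1) holds at $(v,\varepsilon)$. ∎

To see what happens to other formulas, we guard each belief operator by the precondition of the event it leads to. For an event $\alpha$, define
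$$p^\alpha:=p,\qquad(\neg\theta)^\alpha:=\neg\theta^\alpha,\qquad(\theta\wedge\eta)^\alpha:=\theta^\alpha\wedge\eta^\alpha,$$
$$(B_i\theta)^\alpha:=B_i\bigl(\mathsf{pre}(\alpha\cdot i)\to\theta^{\alpha\cdot i}\bigr).$$
In $\theta^\varepsilon$, an operator with address $\sigma$ therefore carries the guard $\mathsf{pre}(\varepsilon\cdot\sigma)$.

**Lemma 10** (Guards). *For every world $(u,\alpha)$ of $\mathcal N$ and every formula $\theta$,*
$$\mathcal N,(u,\alpha)\vDash\theta\quad\Longleftrightarrow\quad\mathcal M,u\vDash\theta^\alpha .$$

*Proof.* We use induction on $\theta$. Atoms and Boolean connectives are immediate. By (4), $B_i\theta$ holds at $(u,\alpha)$ iff $\theta$ holds at $(w,\alpha\cdot i)$ for every $i$-successor $w$ of $u$ that satisfies $\mathsf{pre}(\alpha\cdot i)$. By the induction hypothesis, this says that $\mathcal M,u\vDash B_i(\mathsf{pre}(\alpha\cdot i)\to\theta^{\alpha\cdot i})$. ∎

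**Definition 11** (Independence). A formula $\theta$ is *independent* of $\varphi$ iff $\mathsf{pre}(\varepsilon\cdot\sigma)=\top$ in $\mathcal U_\varphi$ for all $\sigma\in T(\theta)$.

The definition in [7] asks for $\top$ at every event along these walks. This is the same condition, since $T(\theta)$ is closed under prefixes.

**Theorem 12** (Minimality). *If $\theta$ is independent of the DBI formula $\varphi$, then $\mathcal M,v\vDash\theta$ iff $\mathcal N,(v,\varepsilon)\vDash\theta$.*

*Proof.* All guards in $\theta^\varepsilon$ are $\top$, so $\theta^\varepsilon$ is equivalent to $\theta$. Apply Lemma 10. ∎

For instance, if $i\notin\mathsf{ta}(\varphi)$, then $\varepsilon\cdot i=-1$. Every formula $B_i\theta$ is then independent of $\varphi$, so the beliefs of $i$ do not change.

**Theorem 13** (Consistency preservation). *Let $\varphi$ be a DBI formula, let $i_1\dots i_k$ be any nonempty word, and put $\pi_m:=\mathsf{pre}(\varepsilon\cdot i_1\dots i_m)$. Then $\mathcal N,(v,\varepsilon)\nvDash B_{i_1}\dots B_{i_k}\bot$ iff*
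$$\mathcal M,v\vDash\widehat B_{i_1}\bigl(\pi_1\wedge\widehat B_{i_2}(\pi_2\wedge\dots\widehat B_{i_k}\pi_k)\bigr).\tag{5}$$

*Proof.* The translation $(B_{i_1}\dots B_{i_k}\bot)^\varepsilon$ is $B_{i_1}\bigl(\pi_1\to B_{i_2}(\pi_2\to\dots B_{i_k}(\pi_k\to\bot))\bigr)$. Its negation is equivalent to the formula in (5). Apply Lemma 10. ∎

**Theorem 14** (Idempotence). *For every DBI formula $\varphi$, the pointed update $\mathcal N\odot\mathcal U_\varphi$ is defined and is isomorphic to $\mathcal N$ as a pointed model.*

*Proof.* It is defined because $\mathsf{pre}(\varepsilon)=\top$. For a world $x=(u,\alpha)$ of $\mathcal N$, put $f(x):=(x,\alpha)$. Every $i$-successor $y$ of $x$ has event $\alpha\cdot i$ and already satisfies the propositional formula $\mathsf{pre}(\alpha\cdot i)$. Now apply (4) with $\mathcal N$ in place of $\mathcal M$: if $f(x)$ is a world of $\mathcal N\odot\mathcal U_\varphi$, its $i$-successors are exactly these $f(y)$.

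The map $f$ sends point to point, and both models consist of the worlds reachable from their points. Hence $f$ maps $\mathcal N$ onto $\mathcal N\odot\mathcal U_\varphi$. It is injective and preserves atoms, so it is an isomorphism. ∎

## 4 The Role of Alternating Words in Privatization

A word is *alternating* if no two adjacent letters are equal. Privatization requires that what is reached along an address of the goal cannot be reached along any other alternating word.

**Definition 15** (Privatization [7]). In a pointed frame, let $C^\sigma$ be the set of ends of $\sigma$-walks from the point. The frame is *weakly privatized* w.r.t. $\varphi$ iff $C^\sigma\cap C^\tau=\varnothing$ for all $\sigma\in T(\varphi)$ and all alternating $\tau\neq\sigma$. It is *privatized* iff, in addition, $C^\sigma\neq\varnothing$ for all $\sigma\in T(\varphi)$. The same terms apply to models through their frames.

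In [7], $\sigma$ ranges over the agent sequences of root paths in the modal syntactic tree of $\varphi$. These are exactly the words in $T(\varphi)$.

Reading an alternating word from $\varepsilon$ never triggers the second case of (2). The walk follows the prefixes of the word while they lie in $T(\varphi)$, and afterwards stays in the sink. Hence
$$\varepsilon\cdot\tau\in\{\tau,-1\}\qquad\text{for all alternating }\tau.\tag{6}$$

**Theorem 16** (Privatization). *Let $\varphi$ be a DBI formula.*

1. *The pointed action model $(\mathcal U_\varphi,\varepsilon)$ is privatized w.r.t. $\varphi$.*
2. *Every defined pointed update with a pointed action model privatized w.r.t. $\varphi$ is weakly privatized w.r.t. $\varphi$. In particular, this holds for $\mathcal N$.*

*Proof.* For $\sigma\in T(\varphi)$, we have $C^\sigma=\{\sigma\}$ by (3). For alternating $\tau\neq\sigma$, we have $C^\tau\subseteq\{\tau,-1\}$ by (6). This proves the first claim.

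If a $\sigma$-walk and a $\tau$-walk from the point of an update end in the same world, then their second coordinates form a $\sigma$-walk and a $\tau$-walk from the point of the action model that end in the same event. This proves the second claim. ∎

By Lemma 8, Theorems 9, 12, 13, 14, and 16 contain all the results of [7] listed in the introduction. Equation (6) also shows in what sense consistency is preserved *whenever possible*: along alternating words, no other successful action model does better.

**Corollary 17.** *Let $\varphi$ be a DBI formula and $\tau$ a nonempty alternating word. If some pointed update of $(\mathcal M,v)$ satisfies $\varphi\wedge\neg B_\tau\bot$ at its point, then so does $\mathcal N$.*

*Proof.* Take a $\tau$-walk from the point of the given update. For each prefix $\rho$ of $\tau$, the world reached after $\rho$ satisfies $\mathsf{pre}(\varepsilon\cdot\rho)$. Indeed, by (6) this formula is either $\top$ or $\xi_\rho$ with $\rho\in T(\varphi)$, and in the latter case (1) applies. These formulas are propositional, so the first coordinates of the walk witness (5). Apply Theorems 9 and 13. ∎

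## 5 Conclusions

The synthesis theorem of [7] rests on the transition function (2). Success and privatization hold because an address leads to the event that bears its name, and no other alternating word does. Minimality, consistency preservation, and idempotence use only three facts: each event has one successor per agent, the preconditions are propositional, and the point has precondition $\top$.

None of the five properties needs the normal form. It remains relevant if one also wants introspective action models, since the closed form for $B_iB_ip$, for example, is not transitive.

*Future work.* Equivalence (1) is unavailable for goals with negated or disjoined belief operators. It would be interesting to know which of these goals admit a comparable closed form once an event may have several successors per agent.
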